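\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\lo}{\underline\lambda}
\newcommand{\hi}{\overline\lambda}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}

\title{The evidence of a Dirichlet process mixture with a general kernel:\\ reduction to finite mixtures and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing upper bounds on the marginal likelihood of a Dirichlet process mixture (DPM) rely on strong identifiability of the kernel. We determine its exact polynomial order with no differentiability or identifiability condition at the truth. Under an entropy condition and a linear independence condition, the marginal likelihood divided by the true likelihood is almost surely $n^{-\lambda-M\bar\tau+o(1)}$. Here $\lambda$ is the infimum of the learning coefficients of all finite mixtures, assumed to exist, $M$ is the concentration parameter and $\bar\tau\in[1/2,1]$ is explicit. We also give two-sided bounds that hold for every kernel, base measure and true density. The rate of the Bayes factor between a finite mixture and a DPM follows, including for singular, discontinuous, non-identifiable and location-scale kernels.
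\end{abstract}

\section{Introduction}

Finite mixtures and Dirichlet process mixtures \citep{ferguson,lo} are built from the same components $f_\theta$, $\theta\in\R^d$. A Bayesian chooses between them by comparing their marginal likelihoods, or evidences. When the data come from a finite mixture, both models approximate the truth very well, and the outcome depends on polynomial factors in the sample size $n$.

For a point null hypothesis, \cite{dass} obtain consistency of the Bayes factor from a martingale argument. For a parametric null, the conditions of \cite{mcvinish} involve an upper bound on the nonparametric prior mass near the truth. \citet[Theorem 4.3]{hrr} treat the DPM. If the true density $f_0$ has $k_0$ components, they show that for some $t>0$, with probability tending to one,
\begin{equation}\label{eq:hrr}
m_{DP}(\boldsymbol y)\Big/\prod_{i=1}^n f_0(y_i)\le n^{-(k_0-1+dk_0+t)/2}.
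\end{equation}
They also obtain posterior contraction at rate $(\log n)^q/\sqrt n$. Their kernel is bounded, twice differentiable and strongly identifiable, and their base measure has stretched exponential tails. They leave location-scale kernels as an open problem.

For smooth location kernels on a compact parameter set, \citet[Theorem 1]{ascolani} bounds the same ratio from below by a constant times the right side of \eqref{eq:hrr} with $t=M$, the concentration parameter. The prior mass computation of \cite{hrr} points to the same value, so the exponent for smooth location kernels should be credited to these two works.

The upper bounds in both works pass from densities to mixing measures through an inequality of the type proved by \cite{gassiat}. For location-scale Gaussian, gamma or beta kernels, an infinite mixing measure is not even identifiable \citep{le}. For finite mixtures, on the other hand, the evidence is understood well beyond regular cases. Its exponent is the learning coefficient of \cite{watanabe}; see also \cite{rm} and \cite{drton}.

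In Section \ref{sec:main} we reduce the infinite model to the finite ones. Theorem \ref{thm:bounds} bounds the evidence with no assumption on the kernel, the base measure or the truth. When finite mixtures are identifiable, it gives \eqref{eq:hrr} almost surely, for every $t<M$, from a first order condition. Theorem \ref{thm:exact}, the main result, expresses the exact exponent through the learning coefficients of finite mixtures. It covers singular and non-regular truths, for which counting parameters gives the wrong answer and \eqref{eq:hrr} can be false. Both theorems rest on a small ball inequality for the Dirichlet process in an arbitrary seminorm, Lemma \ref{lem:key}, whose proof never recovers the mixing measure. Section \ref{sec:ex} contains examples, and most proofs are in the Appendix.

\section{Asymptotics of the evidence of a Dirichlet process mixture}\label{sec:main}

Let $f_\theta$, $\theta\in\Theta\subset\R^d$, be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure on $\R^s$. Integrals without a differential refer to that measure. Put $f_P=\int f_\theta\,dP(\theta)$ and $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The observations are i.i.d.\ with an arbitrary density $f_0$, and $\PP_0$ is their law.

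We write $\Pi=DP(M,G_0)$. The finite mixture prior $\pi_{K,\alpha}$ is the law of $\sum_{k\le K}\varpi_k\delta_{\theta_k}$, where $\varpi$ is Dirichlet $\mathcal D(\alpha,\dots,\alpha)$ and, independently, the $\theta_k$ are i.i.d.\ from $G_0$. For a prior $\pi$ with evidence $m_\pi(\boldsymbol y)=\int\prod_{i\le n}f_P(y_i)\,d\pi(P)$, define $Z_n(\pi)$ and $R_n(\pi)$ by
\[
Z_n(\pi)=m_\pi(\boldsymbol y)\Big/\prod_{i=1}^nf_0(y_i)=n^{-R_n(\pi)}.
\]
We abbreviate $m_{DP}=m_\Pi$ and $R_n=R_n(\Pi)$. A \emph{test function} is a function $T\in C_c^\infty(\R^s)$ with $|T|\le1$. For a finite set $\T$ of test functions, $|u|_\T=\max_{T\in\T}|\int uT|$.

\subsection{Bounds on $m_{DP}(\boldsymbol y)$ for an arbitrary kernel}

Four quantities enter the statements.

\paragraph{Learning coefficients.} Let $\lo(\pi)$ and $\hi(\pi)$ be the lower and upper limits, as $x\to\infty$, of
\[
-\log\pi\big(h^2(f_P,f_0)\le1/x\big)/\log x .
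\]
Set $\lo=\inf_{K,\alpha}\lo(\pi_{K,\alpha})$ and $\hi=\inf_{K,\alpha}\hi(\pi_{K,\alpha})$, with infima over $K\ge1$ and $\alpha>0$. We write $\lambda(\pi)$ or $\lambda$ when the two versions agree. The numbers $\lo,\hi\in[0,\infty]$ involve only finite mixtures and do not depend on $M$.

\paragraph{Tail index.} Let
\[
\tau(\theta)=\inf\Big\{1/p:\ 1<p\le2,\ \int f_\theta^pf_0^{1-p}<\infty\Big\},\qquad\bar\tau=\int\tau\,dG_0 .
\]
The integral over $y$ is infinite if $f_\theta$ charges $\{f_0=0\}$, and $\inf\emptyset=1$. Informally, $n^{-\tau(\theta)}$ is the smallest weight at which a contamination by $f_\theta$ can be detected; compare \cite{cai}. A finite $\chi^2$ divergence gives $\tau(\theta)=1/2$.

\paragraph{Dimension of the kernel.} Let $r\in\{0,1,\dots,\infty\}$ be the supremum of the $N$ such that $f_{\theta_0},\dots,f_{\theta_N}$ are linearly independent for $G_0^{\otimes(N+1)}$-almost all parameters. If finite mixtures are identifiable and $G_0$ has no atom, then $r=\infty$, because identifiability is equivalent to linear independence \citep{ys}.

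\paragraph{Rank of the truth.} Let $\mathcal M$ be the closure of $\{f_\theta\}$ in the compact space of sub-probability measures on $\R^s$ with the vague topology. Call $F\in\mathcal M$ \emph{smooth} if $F=f_{\theta^*}$ for an interior point $\theta^*$ of $\Theta$ such that
\begin{itemize}
\item vague convergence $f_\theta\to F$ implies $\theta\to\theta^*$;
\item $G_0$ has a bounded density near $\theta^*$;
\item $\theta\mapsto\int f_\theta T$ is $C^1$ near $\theta^*$ for every test function $T$.
\end{itemize}
A \emph{finite representation} is an identity $f_0=\sum_{j\le k}\varpi_jF_j$ with $F_j\in\mathcal M$, $\varpi_j>0$ and $\sum\varpi_j=1$. Its \emph{rank} is the dimension of the space of distributions spanned by the $F_j-f_0$ and by the first partial derivatives in $\theta$ at those $F_j$ that are smooth. Let $D$ be the smallest rank, with $D=\infty$ if there is no finite representation.

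\begin{theorem}\label{thm:bounds}
For every kernel, every $G_0$, every $M>0$ and every $f_0$, almost surely,
\[
\tfrac12\min(D+M,r)\le\liminf_nR_n\le\limsup_nR_n\le\hi+M\bar\tau .
\]
\end{theorem}

\begin{remark}
Let $r=\infty$ and $f_0=\sum_{j\le k_0}\varpi_j^0f_{\theta_j^0}$, with positive weights and distinct atoms. Suppose that this is the only finite representation, and that the $f_{\theta_j^0}$ are smooth and linearly independent together with their first derivatives. Then $D=k_0-1+dk_0$. Hence, for every $t<M$, \eqref{eq:hrr} holds almost surely for all large $n$. No second derivative, envelope or tail condition is used. The condition $r=\infty$ is not among those of \cite{hrr}, but it holds for their main example, location kernels, whenever $G_0$ has no atom.
\end{remark}

We call $f_0=\sum_{j\le k_0}\varpi_j^0f_{\theta_j^0}$ \emph{regular} if $D=k_0-1+dk_0$ and, near each $\theta_j^0$, we have $h(f_\theta,f_{\theta_j^0})=O(\|\theta-\theta_j^0\|)$ and $G_0$ has a density bounded away from zero.

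\subsection{Exact order of $m_{DP}(\boldsymbol y)$}

For $x\ge1$ and $u\in L_1$, define
\[
\|u\|_{(x)}=x\sup\Big\{\int uT:\ T\text{ measurable},\ |T|\le1,\ \int T^2f_0\le1/x\Big\}.
\]
This is a version of the usual interpolation norm between $L_1$ and $L_2$. Its unit ball around $f_0$ is comparable to the Hellinger ball of radius $x^{-1/2}$, see Lemma \ref{lem:norm}.

\medskip\noindent\textbf{Assumption B1} [Entropy] There are $c>0$ and sets $\Theta_n$ such that, for large $n$, $G_0(\Theta_n^c)\le e^{-(\log n)^2}$ and $\{f_\theta:\theta\in\Theta_n\}$ is covered by $\exp\{(\log n)^c\}$ balls of $L_1$ radius $1/n$.

\medskip\noindent\textbf{Assumption B2} [Generic independence] For each $N$ and $G_0^{\otimes(N+1)}$-almost all $(\theta_0,\dots,\theta_N)$,
\[
\inf_{z\in\R^N}\Big\|f_{\theta_0}-\sum_{i=1}^Nz_if_{\theta_i}\Big\|_{(x)}\ge x^{\tau(\theta_0)-o(1)},\qquad x\to\infty .
\]

\noindent\textbf{Assumption B3} [Finite dimension] We have $1\le r<\infty$, and all the $f_\theta-f_0$ lie in a space $\mathcal E$ of dimension $r$. In $\mathcal E$, the origin is interior to the convex hull of the support of their law under $G_0$.

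\begin{remark}
B1 holds for Lipschitz kernels with polynomial prior tails. B2 implies $r=\infty$. Conversely, since $\|u\|_{(x)}\ge\sqrt x\|u\|_1$, the inequality in B2 follows from $r=\infty$ wherever $\tau(\theta_0)=1/2$. B3 is an alternative to B2 meant for finite sample spaces, and it implies B1.
\end{remark}

\begin{theorem}\label{thm:exact}
Assume B1. The following statements hold almost surely.
\begin{enumerate}
\item[(a)] If $r=\infty$, then $\lo+M/2\le\liminf_nR_n\le\lo+M\bar\tau$. Under B2,
\[
\liminf_nR_n=\lo+M\bar\tau .
\]
\item[(b)] Under B3, $\liminf_nR_n=\min(\lo+M/2,\,r/2)$.
\item[(c)] If $\lo=\hi$ and B2 or B3 holds, then $R_n$ converges.
\item[(d)] If $\hi<\infty$, then $\Pi\big(h(f_P,f_0)>(\log n)^q/\sqrt n\mid\boldsymbol y\big)\to0$ for some constant $q$.
\end{enumerate}
\end{theorem}

Let $BF_n=m_{\pi_{K,\alpha}}(\boldsymbol y)/m_{DP}(\boldsymbol y)$ be the Bayes factor in favour of $K$ components.

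\begin{corollary}\label{cor:bf}
Let $r=\infty$. The statements on $BF_n$ below hold almost surely.
\begin{enumerate}
\item[(a)] If $f_0$ is regular and $K=k_0$, then $\lambda=\lambda(\pi_{K,\alpha})=D/2$ and $BF_n\ge n^{M/2-o(1)}$.
\item[(b)] Under B1 and B2, if $\lambda(\pi_{K,\alpha})$ exists and is finite, then
\[
\liminf_n\frac{\log BF_n}{\log n}=M\bar\tau-\{\lambda(\pi_{K,\alpha})-\lo\},
\]
and this is a limit when $\lo=\hi$.
\item[(c)] Assume B1 and let $f_0=f_{P_0}$. For $\pi_{K,\alpha}$-almost every $P_0$ at which $\lambda(\pi_{K,\alpha})$ exists and is finite, $\lambda=\lambda(\pi_{K,\alpha})$ and $BF_n\ge n^{M/2-o(1)}$. If B2 also holds, then $BF_n=n^{M\bar\tau+o(1)}$.
\end{enumerate}
\end{corollary}

Part (b) gives the critical value of $M$ for almost sure consistency of the Bayes factor, whether the null model is exactly fitted, overfitted or singular.

\subsection{Technical lemmas}

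Given a seminorm $\|\cdot\|$ on $L_1$ and the associated distance, put
\[
L(N)=\inf_{\dim V\le N}\int\log^+\dist(f_\theta,V)\,dG_0(\theta),
\]
where $V$ ranges over linear subspaces. The next lemma is the core of the paper. A bounded number of atoms of $P$ reproduce $f_P$ after reweighting. All other atoms have to be light, and this costs the factor $e^{-ML(N)}$.

\begin{lemma}\label{lem:key}
Fix $N\ge1$ and $0<\alpha\le1$. There is $C=C(M,N,\alpha)$ with the following property. For $H\ge C$, $\ell=(\log H)^2$ and every seminorm with $\|\cdot\|\le H\|\cdot\|_1$,
\begin{multline*}
\Pi(\|f_P-f_0\|\le1)\le Ce^{-\ell/2}\\
+\ell^CH^{6N\alpha}e^{-ML(N)}\max_{K\le2N+1}\ \sup_{1\le\Lambda\le8H}\Lambda^{M-N}\pi_{K,\alpha}\big(\|f_P-f_0\|\le52\ell\Lambda\big).
\end{multline*}
\end{lemma}

\begin{lemma}\label{lem:lower}
We always have $\lo(\Pi)\le\lo+M\bar\tau$ and $\hi(\Pi)\le\hi+M\bar\tau$. Under B3, $\bar\tau=1/2$, $h(f_P,f_0)\asymp\|f_P-f_0\|_1$ uniformly in $P$, and $\hi(\Pi)\le r/2$.
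\end{lemma}

\begin{lemma}\label{lem:rank}
For all $K,\alpha$ and each integer $0\le D'\le D$, there are $\T$ and $C$ such that $\pi_{K,\alpha}(|f_P-f_0|_\T\le\delta)\le C\delta^{D'}$ for all $\delta>0$.
\end{lemma}

\begin{lemma}\label{lem:evidence}
For any prior $\pi$, the following hold almost surely.
\begin{enumerate}
\item[(i)] $\liminf R_n(\pi)\le\lo(\pi)$ and $\limsup R_n(\pi)\le\hi(\pi)$.
\item[(ii)] If $\pi(|f_P-f_0|_\T\le1/H)\le H^{-\beta+o(1)}$ as $H\to\infty$, then $\liminf R_n(\pi)\ge\beta/2$.
\item[(iii)] Under B1, if $\pi=\Pi$ or $\pi=\pi_{K,\alpha}$, then $\liminf R_n(\pi)=\lo(\pi)$. If also $\hi(\pi)<\infty$, the posterior contracts as in Theorem \ref{thm:exact}(d).
\end{enumerate}
\end{lemma}

These four lemmas are proved in the Appendix. As in \cite{hrr}, the last one uses Markov's inequality to pass from prior mass to evidence. Part (ii) avoids entropy by using only finitely many empirical means, in the spirit of \cite{marin}.

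\begin{lemma}\label{lem:L}
Let $1\le N\le r$ be an integer and $\epsilon>0$. As $H\to\infty$:
\begin{enumerate}
\item[(i)] for some $\T$, the seminorm $H|\cdot|_\T$ has $L(N)\ge(1-\epsilon-o(1))\log H$;
\item[(ii)] under B2, the norm $\|\cdot\|_{(H)}/3$ has $L(N)\ge(\bar\tau-\epsilon-o(1))\log H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a measurable function $\rho>0$ and a space $V$ with $\dim V\le N$. Let $A=\{\theta:\dist(f_\theta,V)<\rho(\theta)\}$. If $\theta_0,\dots,\theta_N\in A$, each $f_{\theta_i}/\rho(\theta_i)$ is within $1$ of some $v_i\in V$. There is a relation $\sum z_iv_i=0$ with $\max|z_i|=1$. Hence some $f_{\theta_i}$ is within $(N+1)\rho(\theta_i)$ of the span of the others, and
\begin{equation}\label{eq:A}
G_0(A)^{N+1}\le(N+1)\,G_0^{\otimes(N+1)}\big\{\dist(f_{\theta_0},\spn(f_{\theta_1},\dots,f_{\theta_N}))\le(N+1)\rho(\theta_0)\big\}.
\end{equation}
The right side does not depend on $V$.

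For (i), let $\T$ increase to a countable family that separates finite signed measures. For almost every tuple, the vectors $(\int f_{\theta_i}T)_{T\in\T}$ are eventually linearly independent. We can therefore choose $\T$, and then $\kappa>0$, such that \eqref{eq:A} with $\rho=\kappa H$ gives $G_0(A)\le\epsilon$. Thus $L(N)\ge(1-\epsilon)\log^+(\kappa H)$.

For (ii), take $\rho=H^{\tau-\epsilon}$. By B2 the right side of \eqref{eq:A} tends to zero. Since $\tau\le1$, we have $\int\log^+\dist(f_\theta,V)\,dG_0\ge(\bar\tau-\epsilon-G_0(A))\log H$.
\end{proof}

\section{Applications}\label{sec:ex}

In this section $G_0$ has a bounded density that is bounded away from zero near the true atoms. Except in Example 1, it also has a finite moment of some positive order. The claims are verified in Appendix \ref{app:ex}. In Examples 2 to 5 we find $\lambda=\lambda(\pi_{k_0,\alpha})$, so the exactly fitted model has $BF_n=n^{M\bar\tau+o(1)}$. All limits are almost sure.

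\paragraph{Example 1: arbitrary location kernels.} Let $f_\theta=f(\cdot-\theta)$, where $f$ is any Lebesgue density on $\R^d$, possibly unbounded or discontinuous. If $f_0$ has $k_0$ components, then $r=\infty$ and $D=k_0-1+dk_0$. So \eqref{eq:hrr} holds for every $t<M$.

\paragraph{Example 2: location-scale Gaussian kernels.} Let $f_\theta$ be the $\mathcal N(\mu,\Sigma)$ density on $\R^s$, so that $d=s(s+3)/2$. The normal-inverse-Wishart base measure is allowed. If $f_0$ has $k_0$ distinct components with covariances $\Sigma_j^0$, then
\[
R_n\to\frac{k_0-1+dk_0}2+M\int\max\{\tfrac12,1-\kappa(\Sigma)\}\,dG_0,\qquad
\kappa(\Sigma)=\min_{u\ne0}\max_j\frac{u^\top\Sigma^{-1}u}{u^\top(\Sigma_j^0)^{-1}u}.
\]
This contains the extension asked for by \cite{hrr}.

\paragraph{Example 3: a discontinuous kernel.} Let $f_\theta$ be uniform on $(0,\theta)$, and let $f_0$ have atoms $\theta_1^0<\dots<\theta_{k_0}^0$. Then
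\[
R_n\to\frac{3k_0-1}2+\frac M2\big\{1+G_0(\theta>\theta_{k_0}^0)\big\}.
\]

\paragraph{Example 4: singular Fisher information.} Let $f_0=\varphi$ be the standard normal density on $\R^d$, and $f_\theta=\{\varphi(\cdot-\theta)+\varphi(\cdot+\theta)\}/2$. Then $R_n\to d/4+M/2$. For $M<d/2$ the bound \eqref{eq:hrr} fails, although the Bayes factor is consistent.

\paragraph{Example 5: a non-identifiable kernel.} Let $f_\theta$ be the $\mathrm{Be}(a,b)$ density. It is a mixture of $\mathrm{Be}(a+1,b)$ and $\mathrm{Be}(a,b+1)$, so finite mixtures are not identifiable. For $f_0=\mathrm{Be}(a^0,b^0)$,
\[
R_n\to1+M\int\max\{\tfrac12,\,1-a/a^0,\,1-b/b^0\}\,dG_0 .
\]

\begin{remark}
The infimum over $K$ in the definition of $\lambda$ is needed. In Example 5 take $f_0=\mathrm{Be}(1,1)$. Give the density of $G_0$ two poles of order $\|\theta-\theta^*\|^{\beta-2}$, at $\theta^*=(1,2)$ and $(2,1)$, where $0<\beta<1/2$. We still have $\lambda(\pi_{1,\alpha})=1$, while $\hi(\pi_{2,\alpha})\le1/2+\beta$. If $M<1/2-\beta$, Theorem \ref{thm:bounds} gives $\limsup R_n<1$. The Bayes factor of the true one-component model then tends to zero.
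\end{remark}

\section{Conclusion and perspectives}

On the polynomial scale, and under B1 and B2, the evidence of a DPM is that of the best finite mixture multiplied by $n^{-M\bar\tau}$. Computations of learning coefficients for finite mixtures of all orders therefore carry over to the infinite model.

Our results leave the factor $n^{o(1)}$ undetermined, whereas the lower bound of \cite{ascolani} has no such loss in its setting. This factor matters at the critical value of $M$, and under a hyperprior that lets $M$ approach zero. We also do not treat a parameter shared by all components, such as a common unknown scale.

\appendix

\section{Notation and an additional lemma}

Positive constants $c,C$ may change from line to line. Put $g_\theta=f_\theta-f_0$. Let $\eta$ be a Poisson process of points $(w,\theta)\in(0,\infty)\times\Theta$ with intensity
\[
\nu(dw,d\theta)=Mw^{-1}e^{-w}\,dw\,G_0(d\theta).
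\]
The total weight $S=\sum w$ is Gamma$(M,1)$, and $P=S^{-1}\sum w\delta_\theta$ has law $\Pi$ and is independent of $S$ \citep[Chapter 4]{gv}. Note that $\sum wg_\theta=S(f_P-f_0)$. Likewise, we generate the weights of $\pi_{K,\alpha}$ by normalising independent Gamma$(\alpha,1)$ variables $\gamma_1,\dots,\gamma_K$. In both cases, restricting the total weight to $[1,2]$ multiplies the probability of an event about $P$ by a positive constant.

We use Mecke's formula \citep[Theorems 4.4 and 4.5]{lp}. For measurable $\Phi\ge0$, summing over ordered tuples of distinct points of $\eta$,
\[
\mathbb E\sum\Phi(x_1,\dots,x_K;\eta\setminus\{x_1,\dots,x_K\})=\int\mathbb E\,\Phi(x_1,\dots,x_K;\eta)\,d\nu^{\otimes K}.
\]

\begin{lemma}\label{lem:norm}
Let $u\in L_1$, let $A$ be measurable, let $f$ be a density and let $1<p\le2$. With $t=\sqrt x\,h(f,f_0)$,
\begin{gather}
\frac{x\int_A|u|}{\max\{1,(x\int_Af_0)^{1/2}\}}\le\|u\|_{(x)}\le x\|u\|_1,\label{eq:n1}\\
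\min(t,t^2)\le\|f-f_0\|_{(x)}\le t^2+2t,\label{eq:n2}\\
\|f\|_{(x)}\le\Big(x\int f^pf_0^{1-p}\Big)^{1/p}.\label{eq:n3}
\end{gather}
In particular $\|f_0\|_{(x)}=\sqrt x\le\|f\|_{(x)}\le x$.
\end{lemma}

\begin{proof}
For the lower bound in \eqref{eq:n1}, take $T$ proportional to $\mathrm{sign}(u)\mathbf 1_A$. The upper bound is immediate.

The upper bound in \eqref{eq:n2} follows from $f-f_0=(\sqrt f-\sqrt{f_0})^2+2\sqrt{f_0}(\sqrt f-\sqrt{f_0})$ and the Cauchy--Schwarz inequality. For the lower bound we use $T_0=(\sqrt f-\sqrt{f_0})/(\sqrt f+\sqrt{f_0})$, as in \cite{baraud}. It satisfies $|T_0|\le1$, $\int T_0^2f_0\le h^2$ and $\int(f-f_0)T_0=h^2$. Take $T=T_0/\max(1,t)$.

Finally, \eqref{eq:n3} is H\"older's inequality under $f_0$, since $\int|T|^{p/(p-1)}f_0\le1/x$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}

Constants depend only on $M,N,\alpha$, and $H$ is large. We have $\|g_\theta\|\le2H$.

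\subsection{Removing the small atoms}

Call a point \emph{large} if $w>H^{-2}$. The number of large points is Poisson with mean at most $M(2\log H+1)$. By Chernoff's bound, it exceeds $\ell$ with probability at most $e^{-\ell+C\log H}$. The total weight $S'$ of the other points satisfies
\[
\mathbb Ee^{H^2S'}\le\exp\Big\{M\int_0^1\frac{e^t-1}t\,dt\Big\}\le e^{2M},
\]
so $\PP(S'>1/H)\le e^{2M-H}$.

Let $E$ be the event that $1\le S\le2$, $\|\sum wg_\theta\|\le2$, $S'\le1/H$ and there are at most $\ell$ large points. Then
\begin{equation}\label{eq:E}
\Pi(\|f_P-f_0\|\le1)\le C\,\PP(E)+Ce^{-\ell/2}.
\end{equation}
On $E$, the large points have total weight in $[1/2,2]$, and the sum of their vectors $v=wg_\theta$ has seminorm at most $4$.

\subsection{Selecting a bounded number of atoms}

On $E$ we select points greedily, as in column pivoting \citep{bg}. Let $V_0=\{0\}$. At step $i$, choose a point whose vector $v_i$ maximises $\dist(v,V_{i-1})$, call the maximum $d_i$, and put $V_i=\spn(v_1,\dots,v_i)$. A step is made only if $d_i>1$, and at most $N$ steps are made. The selected points are distinct and large, and $4H\ge d_1\ge d_2\ge\cdots$.

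If the procedure stops after $j<N$ steps, put $\Lambda=1$. Otherwise put $j=N-1$, and let $\Lambda\in[2,8H]$ be the power of two with $\Lambda/2<d_N\le\Lambda$. In both cases every point of $\eta$ satisfies $\dist(v,V_j)\le\Lambda$.

In the second case, for $z\in\R^N$ and each $i$, taking the distance to $V_{i-1}$ gives
\[
\Big\|\sum_{k\le N}z_kv_k\Big\|\ge d_i\Big(|z_i|-\sum_{k>i}|z_k|\Big).
\]
Since $d_i>\Lambda/2$, backward induction on $i$ yields
\begin{equation}\label{eq:pivot}
\Big\|\sum_{i\le N}z_iw_ig_{\theta_i}\Big\|\ge2^{-N}\Lambda\max_i|z_i|\qquad\text{for all }z\in\R^N.
\end{equation}

For each large point choose $\bar v\in V_j$ with $\|v-\bar v\|\le2\Lambda$. Apply Carath\'eodory's theorem to the mean of the pairs $(\bar v,w)$ in $V_j\times\R$, a space of dimension at most $N$. It provides coefficients $t\in[0,\ell]$, at most $N+1$ of them nonzero, such that
\[
\sum t\le\ell,\qquad\sum t\bar v=\sum\bar v,\qquad\sum tw=\sum w,
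\]
all sums being over large points. Hence $\|\sum tv\|\le4+4\ell\Lambda\le8\ell\Lambda$.

List the greedy points first, followed by the remaining points with $t>0$. We obtain distinct points $(w_i,\theta_i)_{i\le K}$, with $1\le K\le2N+1$, that have the following properties.
\begin{enumerate}
\item[(P1)] $w\in(H^{-2},2]^K$, and there is $a\in\R^K$ with $0\le a_i\le\ell w_i$, $\sum a_i\in[1/2,2]$ and $\|\sum a_ig_{\theta_i}\|\le8\ell\Lambda$.
\item[(P2)] If $\Lambda\ge2$, then $K\ge N$ and \eqref{eq:pivot} holds.
\item[(P3)] $\|\sum_{i\le K}w_ig_{\theta_i}+\xi\|\le2$, where $\xi$ is the sum of the vectors of all other points.
\item[(P4)] No other point lies in $A=\{(w,\theta):w\dist(g_\theta,V_j)>\Lambda\}$.
\end{enumerate}

The set $A$ depends on $\theta_1,\dots,\theta_j$ but not on the selected weights. We have $\int_t^\infty e^{-w}dw/w\ge\log^+(1/t)-1$ and $\dist(g_\theta,V_j)\ge\dist(f_\theta,V_j+\R f_0)$. The last space has dimension at most $N$, so
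\begin{equation}\label{eq:void}
\PP(\eta\cap A=\emptyset)=e^{-\nu(A)}\le(e\Lambda)^Me^{-ML(N)}.
\end{equation}

Fix $(j,K,\Lambda)$, for which there are $O(\log H)$ choices. Given $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ and $\xi\in L_1$, let $W(\boldsymbol\theta,\xi)$ be the set of $w$ satisfying (P1)--(P3). By Mecke's formula, the probability that a tuple with (P1)--(P4) exists is at most
\begin{equation}\label{eq:mecke}
M^K\int\mathbb E\Big[\mathbf 1\{\eta\cap A=\emptyset\}\int_{W(\boldsymbol\theta,\xi)}\prod_i\frac{dw_i}{w_i}\Big]\,dG_0^{\otimes K}(\boldsymbol\theta),
\end{equation}
where $\xi$ is now the sum over all of $\eta$.

\subsection{Comparing volumes}

We claim that, for all $\boldsymbol\theta$ and $\xi$,
\begin{equation}\label{eq:vol}
\int_{W(\boldsymbol\theta,\xi)}\prod_i\frac{dw_i}{w_i}\le\ell^CH^{2K\alpha}\Lambda^{-N}\,\pi_{K,\alpha}\big(\|f_P-f_0\|\le52\ell\Lambda\mid\boldsymbol\theta\big).
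\end{equation}
The right side does not involve $\xi$, and $2K\le6N$. The lemma therefore follows from \eqref{eq:E} and \eqref{eq:void}--\eqref{eq:vol}.

For $t>0$ and $\rho\in(0,\infty)^K$, define
\[
B_t(\rho)=\Big\{z\in\R^K:\ |z_i|\le\rho_i\text{ for all }i,\ \Big\|\sum z_ig_{\theta_i}\Big\|\le4t\Big\},\qquad
\phi_t(\rho)=\frac{\mathrm{vol}\,B_t(\rho)}{\prod_i\rho_i}.
\]
The function $\phi_t$ is nonincreasing in each $\rho_i$. Indeed, by the Brunn--Minkowski inequality, the volume of the section of a symmetric convex set at height $z_i$ is nonincreasing in $|z_i|$. Its average over $[-\rho_i,\rho_i]$ is thus nonincreasing in $\rho_i$.

Cover $(H^{-2},2]^K$ by $(C\log H)^K$ dyadic boxes $\prod_i(s_i,2s_i]$. Consider a box that meets $W=W(\boldsymbol\theta,\xi)$, at a point $w^*$. By (P3), its intersection with $W$ lies in $w^*+B_1(w^*)$. Its contribution to the left side of \eqref{eq:vol} is therefore at most $2^K\phi_1(w^*)$.

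Next we show that
\begin{equation}\label{eq:pack}
\phi_1(w^*)\le C\Lambda^{-N}\phi_\Lambda(w^*).
\end{equation}
This is trivial if $\Lambda=1$. Otherwise, by (P2), $z\mapsto\|\sum z_ig_{\theta_i}\|$ is a norm on $\R^N\times\{0\}$, and its ball of radius $2^{-N}\Lambda$ is contained in $B_\Lambda(w^*)$. By comparison of volumes, that ball contains at least $(2^{-N-3}\Lambda)^N$ points at mutual distances greater than $8$. The translates of $B_1(w^*)$ by these points are disjoint and lie in $2B_\Lambda(w^*)$. This proves \eqref{eq:pack}.

Let $a$ be given by (P1) at $w^*$. Put $a_i'=a_i+H^{-2}$ and $\rho_i=a_i'/(2\ell)$. Then $\rho_i\le w_i^*$, so $\phi_\Lambda(w^*)\le\phi_\Lambda(\rho)$. Every $\gamma\in a'+B_\Lambda(\rho)$ satisfies
\[
\tfrac12H^{-2}\le\gamma_i\le4\ell\rho_i,\qquad\tfrac14\le\sum\gamma_i\le4,\qquad
\Big\|\sum\gamma_ig_{\theta_i}\Big\|\le8\ell\Lambda+\frac{2K}H+4\Lambda\le13\ell\Lambda .
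\]
The mixture with weights proportional to $\gamma$ is thus within $52\ell\Lambda$ of $f_0$. On this set of $\gamma$, the joint Gamma$(\alpha,1)$ density is at least $cH^{-2K\alpha}\ell^{-K}/\prod_i\rho_i$. Consequently
\[
\phi_\Lambda(\rho)\le C\ell^KH^{2K\alpha}\,\pi_{K,\alpha}\big(\|f_P-f_0\|\le52\ell\Lambda\mid\boldsymbol\theta\big).
\]
Summing over the boxes gives \eqref{eq:vol}.\qed

\section{Proofs of Lemmas \ref{lem:lower}, \ref{lem:rank} and \ref{lem:evidence}}

\subsection{Proof of Lemma \ref{lem:lower}}

Fix $K,\alpha$ and let $x\ge4K^2$. Put $\sigma(\theta)=\|f_\theta\|_{(x)}\in[\sqrt x,x]$, so that $\|g_\theta\|_{(x)}\le2\sigma(\theta)$. Let $A=\{(w,\theta):w\sigma(\theta)>1\}$. By \eqref{eq:n3} and the reverse Fatou lemma,
\[
\nu(A)\le M\int(1+\log\sigma)\,dG_0\le(M\bar\tau+o(1))\log x .
\]
Let $A_j$ be the set of $j$-tuples of points of $A$ with total weight in $[1/2,2]$ and $\|\sum w_ig_{\theta_i}\|_{(x)}\le6+2K$.

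Suppose that a draw from $\pi_{K,\alpha}$ has $h^2(f_P,f_0)\le1/x$ and $\sum\gamma_i\in[1,2]$. By \eqref{eq:n2}, $\|\sum\gamma_ig_{\theta_i}\|_{(x)}\le6$. Deleting the points outside $A$ changes this norm by at most $2K$ and the total weight by at most $K/\sqrt x\le1/2$. So it leaves an element of some $A_j$. The law of $(\gamma_i,\theta_i)$ is bounded by $C\nu$ on $(0,2]\times\Theta$, whence
\[
\pi_{K,\alpha}(h^2\le1/x)\le C\sum_{j=1}^K\nu^{\otimes j}(A_j).
\]

The points of $\eta$ in $A$ form an element of $A_j$ with probability $e^{-\nu(A)}\nu^{\otimes j}(A_j)/j!$. The points outside $A$ are independent of them, and their sum $\sum w\sigma(\theta)$ has mean at most $M$. It is thus at most $2M$ with probability at least $1/2$. When both events occur, $\|f_P-f_0\|_{(x)}\le2(6+2K+4M)$. By \eqref{eq:n2},
\[
\Pi(h^2\le C/x)\ge x^{-M\bar\tau-o(1)}\,\pi_{K,\alpha}(h^2\le1/x),
\]
which gives the first two inequalities.

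Now assume B3. Every $u$ in the convex hull mentioned there satisfies $f_0+u\ge0$. Hence $|u|\le C\|u\|_1f_0$ for all $u\in\mathcal E$. This gives $\tau=1/2$ and $h(f_P,f_0)\le C\|f_P-f_0\|_1$. The reverse bound $\|f_P-f_0\|_1\le2h(f_P,f_0)$ always holds.

Choose disjoint closed balls $U_1,\dots,U_k\subset\mathcal E$, centred at support points, such that the convex hull of any $u_1\in U_1,\dots,u_k\in U_k$ contains a fixed ball around zero. Write $\sum wg_\theta=\sum_iS_iu_i+\xi$. Here $S_i$ is the total weight of the points with $g_\theta\in U_i$, $u_i\in U_i$ is their weighted mean, and $\xi$ collects the other points. The $S_i$ are independent Gamma variables, independent of $(u_1,\dots,u_k,\xi)$.

With positive probability $\|\xi\|_1\le2$, and then some $s^*\in[2,C]^k$ solves $\sum s_i^*u_i+\xi=0$. The map $z\mapsto\sum z_iu_i$ has bounded norm and rank at most $r$. So for $\delta\le1$, the set $\{z\in[-1,1]^k:\|\sum z_iu_i\|_1\le\delta\}$ has volume at least $c\delta^r$. On $s^*+[-1,1]^k$ the density of $(S_i)$ is bounded below and $S\ge1$. Therefore $\Pi(\|f_P-f_0\|_1\le\delta)\ge c\delta^r$.\qed

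\subsection{Proof of Lemma \ref{lem:rank}}

We may assume $D'\ge1$. On the compact space
\[
X=\Big\{(\gamma,F)\in[0,2]^K\times\mathcal M^K:\ 1\le\sum\gamma_i\le2\Big\},
\]
put $\Psi=\sum\gamma_i(F_i-f_0)$. Under the prior, $F_i=f_{\theta_i}$. It suffices to find, for each $(\gamma^*,F^*)\in X$, a neighbourhood $U$ and a set $\T$ with
\[
\PP\big((\gamma,F)\in U,\ |\Psi|_\T\le2\delta\big)\le C\delta^{D'}.
\]
We then take a finite subcover and the union of its sets $\T$.

If $\Psi(\gamma^*,F^*)\ne0$, one test function keeps $|\Psi|_\T$ away from zero on a neighbourhood, and the bound follows.

Otherwise, the components with $\gamma_i^*>0$ give a finite representation, whose rank is at least $D'$. Consider the weights $\gamma_i$ of these components and, for the smooth ones, the coordinates of $\theta_i$. The partial derivatives of $\Psi$ in these variables are $F_i^*-f_0$ and $\gamma_i^*\partial_lf_{\theta_i^*}$. Select $D'$ variables with linearly independent derivatives, and call them $z$. Choose $D'$ test functions for which the Jacobian $J$ of $z\mapsto(\int\Psi T)_{T\in\T}$ at $(\gamma^*,F^*)$ is invertible.

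Restrict each $\gamma_i$ to a small interval, each $\theta_i$ of a smooth component to a small box, and the other $F_i$ to small vague neighbourhoods. By the first condition in the definition of smoothness, these restrictions hold whenever $(\gamma,F)$ lies in a small enough $U$. Under them the Jacobian stays within $1/(2\|J^{-1}\|)$ of $J$. With the other variables fixed, integration along segments gives $|\Psi(z)-\Psi(z')|_\T\ge c\|z-z'\|$.

The admissible $z$ therefore form a set of diameter $O(\delta)$. The variables $\gamma_i$ and $\theta_i$ that contribute to $z$ have bounded densities on their ranges, and Fubini's theorem concludes.\qed

\subsection{Proof of Lemma \ref{lem:evidence}}

Write $Z_n=Z_n(\pi)$.

(i) Fix $\epsilon>0$ and let $B_j=\{P:h^2(f_P,f_0)\le2^{-j(1+\epsilon)}\}$. We may assume that $\pi(B_j)>0$ for all $j$. Let $Q_j$ be the marginal law of the data under $\pi(\cdot\mid B_j)$. On the first $2^j$ observations, its total variation distance from $\PP_0$ is at most $2^{-j\epsilon/2}$.

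Let $A_j$ be the event that, for some $n\le2^j$, the $Q_j$-density of $(y_1,\dots,y_n)$ is less than half its $\PP_0$-density. Splitting according to the first such $n$ gives $Q_j(A_j)\le\PP_0(A_j)/2$. Hence $\PP_0(A_j)\le2^{1-j\epsilon/2}$. By the Borel--Cantelli lemma, almost surely for large $n$,
\[
Z_n\ge\tfrac12\,\pi\big(h^2\le(2n)^{-1-\epsilon}\big).
\]
Both inequalities follow from the monotonicity of the prior mass in the radius, on letting $\epsilon\to0$.

For (ii) and (iii) we use the following fact. Let $E_n$ be events depending on the first $n$ observations, with $\sum_n\PP_0(E_n^c)<\infty$. Then
\begin{equation}\label{eq:fact}
\int\PP_{f_P}(E_n)\,d\pi(P)\le n^{-b}\text{ for large }n\quad\Longrightarrow\quad\liminf R_n(\pi)\ge b\text{ a.s.}
\end{equation}
Indeed, the integral bounds $\mathbb E_0[Z_n\mathbf 1_{E_n}]$. By Markov's inequality and the Borel--Cantelli lemma, $Z_{2^j}\le j^22^{-jb}$ eventually. Since $Z_n$ is a nonnegative supermartingale, the maximal inequality gives
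\[
\PP_0\Big(Z_{2^j}\le j^22^{-jb},\ \sup_{n\ge2^j}Z_n>j^42^{-jb}\Big)\le j^{-2}.
\]
A second use of the Borel--Cantelli lemma proves \eqref{eq:fact}.

(ii) Let $E_n$ be the event that the empirical mean of each $T\in\T$ is within $(\log n)/\sqrt n$ of $\int f_0T$. By Hoeffding's inequality, $\PP_0(E_n^c)$ is summable, and $\PP_{f_P}(E_n)\le2e^{-(\log n)^2/2}$ whenever $|f_P-f_0|_\T>2(\log n)/\sqrt n$. So \eqref{eq:fact} applies for all $b<\beta/2$.

(iii) We use the standard stick-breaking sieve. Let $J=\lceil(\log n)^3\rceil$, and let $\mathcal F_n$ consist of the $P$ that put mass at least $1-1/n$ on at most $J$ points of $\Theta_n$. For either prior and large $n$,
\[
\pi(\mathcal F_n^c)\le Je^{-(\log n)^2}+n\{M/(M+1)\}^J .
\]
Discretising the $J$ components and weights covers $\{f_P:P\in\mathcal F_n\}$ by $\exp\{(\log n)^{c'}\}$ balls of $L_1$ radius $C/n$, for some $c'$. Let $\delta_n=(\log n)^q/\sqrt n$ with $2q>c'+2$. Since $h^2\le\|\cdot\|_1$, the part of this set with $h(f_P,f_0)>\delta_n$ is covered by as many Hellinger balls of radius $\delta_n/2$ centred in it.

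By the theorem of Le Cam and Birg\'e \citep[Appendix D]{gv}, $f_0$ can be tested against $\{f:h(f,f_1)\le h(f_0,f_1)/2\}$ with both errors at most $e^{-c_0nh^2(f_0,f_1)}$, where $c_0$ is universal. Let $E_n$ be the event that the tests for all our balls accept $f_0$. Then
\[
\PP_0(E_n^c)\qquad\text{and}\qquad\int_{h(f_P,f_0)>\delta_n}\PP_{f_P}(E_n)\,d\pi(P)
\]
both decay faster than any power of $n$. So \eqref{eq:fact} applies for all $b<\lo(\pi)$, and (i) gives the equality.

By Markov's inequality and the Borel--Cantelli lemma, the contribution of $\{h>\delta_n\}$ to $Z_n$ also decays faster than any power, almost surely. If $\hi(\pi)<\infty$, then (i) bounds $Z_n$ below by a power of $n$, and contraction follows.\qed

\section{Proofs of Theorems \ref{thm:bounds} and \ref{thm:exact} and of Corollary \ref{cor:bf}}

Fix $\epsilon\in(0,1)$ and $N\ge1$, and put $\alpha=\epsilon/N$. Consider seminorms $\|\cdot\|\le H\|\cdot\|_1$ indexed by $H\to\infty$. Suppose that $L(N)\ge(b-o(1))\log H$ and that, for some $a,a'\ge0$,
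\[
\pi_{K,\alpha}(\|f_P-f_0\|\le t)\le Ct^aH^{-a'}\qquad(t\ge1,\ K\le2N+1).
\]
Lemma \ref{lem:key} then gives
\begin{equation}\label{eq:star}
\Pi(\|f_P-f_0\|\le1)\le H^{-a'-Mb+(M+a-N)_++6\epsilon+o(1)}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:bounds}}

The upper bound follows from Lemmas \ref{lem:lower} and \ref{lem:evidence}(i). If $r=0$, the lower bound is Lemma \ref{lem:evidence}(ii) with $\beta=0$.

Otherwise fix integers $1\le N\le r$ and $0\le D'\le D$. Take $\T$ containing the set of Lemma \ref{lem:L}(i) and the sets of Lemma \ref{lem:rank} for $K\le2N+1$; enlarging $\T$ preserves both conclusions. For the seminorm $H|\cdot|_\T$, \eqref{eq:star} applies with $a=a'=D'$ and $b=1-\epsilon$. By Lemma \ref{lem:evidence}(ii),
\[
2\liminf R_n\ge\min(D'+M,N)-(M+6)\epsilon\qquad\text{a.s.}
\]
Let $\epsilon\to0$ along a sequence, and take the supremum over $N$ and $D'$.\qed

\subsection{Proof of Theorem \ref{thm:exact}}

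By Lemma \ref{lem:evidence}, $\liminf R_n=\lo(\Pi)$ and $\limsup R_n\le\hi(\Pi)$. Lemma \ref{lem:lower} gives the upper bounds needed for (a), (b) and (c). With Lemma \ref{lem:evidence}(iii) it also gives (d). It remains to bound $\lo(\Pi)$ from below.

Let $\lambda'=0$ or $0<\lambda'<\lo$. For all $K,\alpha$ there is $C$ such that $\pi_{K,\alpha}(h\le\delta)\le C\delta^{2\lambda'}$ for every $\delta>0$.

For (a), take $N>M+2\lambda'$ and the norm $\|\cdot\|_{(H)}/3$. By \eqref{eq:n2}, its ball of radius $t\ge1$ around $f_0$ is contained in $\{h\le3t/\sqrt H\}$, and its unit ball contains $\{h^2\le1/H\}$. So \eqref{eq:star} applies with $a=2\lambda'$ and $a'=\lambda'$, and
\[
\lo(\Pi)\ge\lambda'+Mb-6\epsilon .
\]
Since $\|\cdot\|_{(H)}\ge\sqrt H|\cdot|_\T$, Lemma \ref{lem:L}(i) allows $b=(1-\epsilon)/2$. Under B2, Lemma \ref{lem:L}(ii) allows $b=\bar\tau-\epsilon$.

For (b), take $N=r$ and the norm $H\|\cdot\|_1$. The Hellinger and $L_1$ distances to $f_0$ are comparable, so \eqref{eq:star} applies with $a=a'=2\lambda'$ and $b=1-\epsilon$. Thus
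\[
2\lo(\Pi)\ge\min(2\lambda'+M,r)-(M+6)\epsilon .
\]
In both cases let $\epsilon\to0$ and $\lambda'\to\lo$.\qed

\subsection{Proof of Corollary \ref{cor:bf}}

We have $\log BF_n/\log n=R_n-R_n(\pi_{K,\alpha})$.

(a) For a mixture with $k_0$ components,
\begin{equation}\label{eq:lip}
h(f_P,f_0)\le h(\varpi,\varpi^0)+\max_jh(f_{\theta_j},f_{\theta_j^0}).
\end{equation}
Hence $\hi(\pi_{k_0,\alpha})\le D/2$. Lemma \ref{lem:rank} and $|f_P-f_0|_\T\le2h(f_P,f_0)$ give $\lo\ge D/2$. Now apply Theorem \ref{thm:bounds} and Lemma \ref{lem:evidence}(i).

(b) Combine Theorem \ref{thm:exact} with Lemma \ref{lem:evidence}(i) and (iii).

(c) We argue in the manner of \cite{doob}. Draw $P_0$ from $\pi_{K,\alpha}$, then the data from $f_{P_0}$. For each $\pi'=\pi_{K',1/j}$, the ratio $m_{\pi'}/m_{\pi_{K,\alpha}}$ is a nonnegative supermartingale, hence almost surely bounded. Fubini's theorem and Lemma \ref{lem:evidence}(iii) give $\lo(\pi')\ge\lo(\pi_{K,\alpha})$ for almost every $P_0$, simultaneously for all $K'$ and $j$.

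Since $\pi_{K',\alpha'}\le C\pi_{K',1/j}$ when $1/j\le\alpha'$, we get $\lo=\lo(\pi_{K,\alpha})$. If $\lambda(\pi_{K,\alpha})$ exists, then also $\hi\le\lambda(\pi_{K,\alpha})=\lo$. Theorem \ref{thm:exact} concludes.\qed

\section{Verification of the examples}\label{app:ex}

In Examples 2 to 5, $\Theta$ is open and convex. On the set where $\|\theta\|\le\rho$ and $\dist(\theta,\partial\Theta)\ge\rho^{-d}$, the kernel is $L_1$-Lipschitz with a constant polynomial in $\rho$. The complement has $G_0$-mass $O(\rho^{-c})$, by the moment condition and the bound on the density. Taking $\rho=\exp\{C(\log n)^2\}$ gives B1. Once $r=\infty$ is known, B2 needs checking only where $\tau>1/2$. Any exponent that satisfies the inequality in B2 is at most $\tau$, by \eqref{eq:n1} and \eqref{eq:n3}.

\subsection{Example 1}

Here $\mathcal M=\{f_\theta\}\cup\{0\}$, and the zero measure cannot occur in a representation. Take the Fourier transform of a linear relation among distinct translates of $f$ and their distributional derivatives. As $\hat f\ne0$ near the origin, an exponential polynomial vanishes on an open set, so the relation is trivial. Also $\int f_\theta T=\int f(y)T(y+\theta)\,dy$ is $C^1$ in $\theta$. Thus every $f_\theta$ is smooth, $r=\infty$, and the unique representation has full rank.

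\subsection{Example 2}

Let $\varphi_0,\dots,\varphi_N$ be distinct Gaussian densities, and let $Q_0\ne0,Q_1,\dots,Q_N$ be polynomials. We claim that some differential operator $\mathcal A$ with polynomial coefficients annihilates $Q_i\varphi_i$ for $i\ge1$ and maps $Q_0\varphi_0$ to $Q\varphi_0$, with $Q$ a nonzero polynomial.

If $Q_N\ne0$, choose a partial derivative $\partial$ in $y$ with $\partial\log(\varphi_0/\varphi_N)\not\equiv0$. The operator
\[
u\mapsto Q_N\partial u-(\partial Q_N+Q_N\partial\log\varphi_N)u
\]
annihilates $Q_N\varphi_N$ and preserves the form of the other terms. It replaces $Q_0$ by
\[
Q_N\partial Q_0-Q_0\partial Q_N+Q_0Q_N\,\partial\log(\varphi_0/\varphi_N),
\]
which is nonzero because the last term has strictly the highest degree. Iterating proves the claim.

Distinct Gaussian densities and their first parameter derivatives are therefore linearly independent, and $r=\infty$. The other elements of $\mathcal M$ are zero or degenerate Gaussian laws, which cannot occur in a representation of a density. So $f_0$ is regular and $\lambda=(k_0-1+dk_0)/2$.

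We have $-\log f_0(y)=q_0(y)+O(1+\|y\|)$, where $q_0(y)=\frac12\min_jy^\top(\Sigma_j^0)^{-1}y$. Hence $\int f_\theta^pf_0^{1-p}<\infty$ when $1/p>1-\kappa(\Sigma)$, and $\tau\le\max(1/2,1-\kappa)$.

Now take $\varphi_i=f_{\theta_i}$ and $Q_i=1$ in the claim. Choose $y_x$ with $q_0(y_x)=\log x$, in a direction that attains the minimum defining $\kappa$ for $\theta_0$. On the unit ball $A$ around $y_x$, we have $f_0=x^{-1+o(1)}$ and $\varphi_0=x^{-\kappa+o(1)}$.

Let $\chi\ge0$ be a smooth bump function supported in the unit ball, and put $T=\mathcal A^*\{Q\,\chi(\cdot-y_x)\}$, where $\mathcal A^*$ is the formal adjoint. Then $|T|\le(\log x)^C$, $\int\varphi_iT=0$ for $i\ge1$, and
\[
\int\varphi_0T=\int Q^2\varphi_0\,\chi(\cdot-y_x)\ge x^{-\kappa-o(1)}.
\]
Here $\int Q^2\chi(\cdot-y_x)\ge c$, because translation does not change the leading coefficients of $Q$. So the $L_1(A)$ distance from $\varphi_0$ to the span of the others is at least $x^{-\kappa-o(1)}$. By \eqref{eq:n1}, the distance in B2 is at least $x^{1-\kappa-o(1)}$. This proves B2 and $\tau=\max(1/2,1-\kappa)$.

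\subsection{Example 3}

Distinct kernels jump at distinct points, so $r=\infty$. We have $\tau=1/2$ on $(0,\theta_{k_0}^0]$ and $\tau=1$ beyond. In the second case, B2 follows from \eqref{eq:n1} with $A=(\theta_{k_0}^0,\infty)$. Since $h^2(f_\theta,f_{\theta_j^0})=O(|\theta-\theta_j^0|)$, inequality \eqref{eq:lip} gives $\hi(\pi_{k_0,\alpha})\le k_0+(k_0-1)/2$.

Conversely, let $P$ have $K$ atoms, with $\sum\gamma_i\in[1,2]$ and $h^2(f_P,f_0)\le1/x$. On each side of $\theta_j^0$, within distance $C/x$, there is a point where $|\sqrt{f_P}-\sqrt{f_0}|\le C^{-1/2}$. For a large constant $C$ and all large $x$, $f_P$ falls between these points by at least half the jump of $f_0$. So some atom of weight at least $c$ lies within $C/x$ of each $\theta_j^0$.

For each choice of labels, these locations have probability $O(x^{-k_0})$. The functions $g_{\theta_j^0}$, $j<k_0$, are linearly independent, and $\|\sum\gamma_ig_{\theta_i}\|_1\le4/\sqrt x$. Given all locations and the other weights, the $k_0-1$ corresponding variables $\gamma_i\in[c,2]$ thus lie in a set of diameter $O(x^{-1/2})$. Therefore $\lo(\pi_{K,\alpha})\ge k_0+(k_0-1)/2$ for all $K,\alpha$.

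\subsection{Example 4}

Linear independence of translates gives $r=\infty$. The identity $\int f_\theta^2/f_0=\cosh\|\theta\|^2$ gives $\tau=1/2$ and $\hi(\pi_{1,\alpha})\le d/4$. With $T(y)=e^{-\|y\|^2/2}$,
\[
2h(f_P,f_0)\ge\int(f_0-f_P)T=2^{-d/2}\int\big(1-e^{-\|\theta\|^2/4}\big)\,dP(\theta).
\]
If $P$ has $K$ atoms and $h^2\le1/x$, its heaviest atom is therefore within $Cx^{-1/4}$ of zero for large $x$. Hence $\lo(\pi_{K,\alpha})\ge d/4$.

\subsection{Example 5}

Kernels with distinct $a$ are linearly independent, by their behaviour at zero, so $r=\infty$. An element of $\mathcal M$ outside the beta family is a point mass or is supported on $\{0,1\}$. Every finite representation thus consists of beta densities, each of which is smooth with two independent derivatives. So $D=2$, $f_0$ is regular, and $\lambda=1$.

Integrability at the two endpoints gives the stated $\tau$. Let $\delta=x^{-1/a^0}$ and $A=[\delta,2\delta]$, so that $\int_Af_0=O(1/x)$. For $\theta_i=(a_i,b_i)$, the functions $z\mapsto\delta^{1-a_i}f_{\theta_i}(\delta z)$ converge uniformly on $[1,2]$ to positive multiples of $z^{a_i-1}$. These limits are almost surely linearly independent. The $L_1(A)$ distance from $f_{\theta_0}$ to the span of the others is therefore at least $c\delta^{a_0}$. By \eqref{eq:n1}, the distance in B2 is at least $cx^{1-a_0/a^0}$. The same argument at the endpoint $1$ completes the proof of B2.

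\end{document}
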